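# Counting Auto-bidding Equilibria: Persistent Multiplicity in Random ROI-Constrained Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Second price markets with ROI-constrained auto-bidders can have several equilibria, and experiments of Li and Tang suggest that this is common in random markets. We ask how many equilibria a random market has. Let the value vectors of $m$ goods for $n$ bidders be drawn independently from a continuous positive density on $[0,1]^n$. As $m\to\infty$, the number of equilibria near a regular equilibrium of the continuum market converges in distribution, and we express the mean of the limit as a sum over forests of ties. This mean always exceeds one: relative utility gaps among these equilibria fall like $1/m$, but multiplicity never disappears. If all values are i.i.d. from a continuous positive density on $[0,1]$, and $n\to\infty$ after $m$, the total number of equilibria converges in law to $3^\Pi$, where $\Pi$ is Poisson with mean one. The equilibrium is therefore unique with limiting probability $1/e$. For uniform values and equal binding budgets in place of ROI-constraints, the corresponding probability is one.

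## 1 Introduction

An advertiser on an auto-bidding platform states a target return on investment (ROI), and its outcome is then settled by an equilibrium among the platform's bidding agents. When there are several equilibria, the outcome depends on a selection that no advertiser controls.

Li and Tang [2024] measured this effect in randomly generated second price markets. They found large gaps between a bidder's best and worst equilibria, and saw the gaps contract as goods were added. Conitzer et al. [2022] had studied random markets with budgets and found multiplicity to be very rare. These observations raise a question that, to our knowledge, has not been asked: *how many equilibria does a random market have?*

For a thick market, meaning one with many goods per bidder, the expected answer is one. Such a market approximates a continuum market, which often has a unique equilibrium. We show that this expectation is wrong, and we determine the correct answer.

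### 1.1 Random Markets and Related Works

Most theory on second price auto-bidding equilibria concerns the worst case. Finding an equilibrium is PPAD-hard [Li and Tang, 2024], exact computation is FIXP-complete [Shimizu, 2026], and selecting a good equilibrium is hard to approximate [Li and Tang, 2024; Anagnostides et al., 2026].

The closest positive results are those of Afiouni and Kroer [2026] for budgets. They give conditions under which a continuum market has a unique equilibrium, and they deduce guarantees for *approximate* equilibria of sampled markets. We use their decomposition of the Jacobian into a price effect and a Laplacian displacement effect. They also observe that their condition fails in finite markets at profiles without ties. Our results describe the *exact* equilibria of sampled markets, and show that uniqueness does not pass to them from the continuum.

Equilibria have been counted in other random models, including normal form games [Powers, 1990; McLennan, 2005], stable matchings [Pittel, 1989] and dynamical systems [Fyodorov and Khoruzhenko, 2016]. In statistics, Reeds [1985] showed that extra roots of a likelihood equation can survive in large samples. Our main tool is the Kac–Rice method [Azaïs and Wschebor, 2009], applied here to a discontinuous system whose solutions lie on its discontinuities. The determinant expansion we need is a variant of the matrix-forest theorem [Chebotarev and Shamis, 1997].

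### 1.2 Ties and Incentive Compatibility

Raising a multiplier has two effects. The bidder takes marginal goods from its opponents, and it raises the prices of the goods on which it is the runner-up. In a continuum market both effects are smooth, and the first can outweigh the second.

In a finite market the first effect arrives in lumps, one at each tie. Between ties only the second acts, and incentive compatibility (IC) prevents it from changing the bidder's own payment. Adding goods makes the ties more frequent, but strengthens the price effect in the same proportion. At the scale of a single good, the market therefore never becomes smooth.

### 1.3 Contributions

Throughout, value vectors are drawn independently from a continuous positive density on $[0,1]^n$, and multipliers have a fixed cap.

- **A counting formula.** As $m\to\infty$, the number of equilibria near a regular continuum equilibrium has a limit law with an explicit mean (Theorem 1). Multiplicity always has positive limiting probability, and relative utility gaps there are of order $1/m$.
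- **Independent values.** For i.i.d. values the formula has a closed form (Theorem 2). For uniform values and a cap above $n/(n-1)$, it accounts for all equilibria and equals $\left(\frac{n+1}{n-1}\right)^{n-1}$.
- **A universal law.** For i.i.d. values, letting $m\to\infty$ and then $n\to\infty$, the market has exactly $3^k$ equilibria with probability $e^{-1}/k!$, whatever the density (Theorem 3).
- **Budgets.** For uniform values and equal binding budgets, the limiting probability of multiplicity is only $O(1/n)$ (Theorem 4).

## 2 Markets and Equilibria

There are $n\ge2$ bidders and $m$ divisible goods. The vectors $v_j=(v_{1j},\dots,v_{nj})$ are independent, with a density $f$ that is continuous and positive on $[0,1]^n$. Values of different bidders may be correlated.

Bidder $i$ bids $\alpha_iv_{ij}$, and we write $z_i=\log\alpha_i$. The price $p_j$ is the second highest bid. An allocation $x$ is *consistent* with $z$ if it fully divides each good among its highest bidders. The *deficit* of bidder $i$ is

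$$D_i(z,x)=\sum_j x_{ij}(p_j-\gamma v_{ij})-\beta m .$$

ROI-constraints correspond to $(\gamma,\beta)=(1,0)$. This is our setting except in Section 5, where $\gamma=0$ and $\beta>0$.

**Definition 1** [Li and Tang, 2024]. Fix a cap $A>1$. An *auto-bidding equilibrium* is a profile $\alpha\in[1,A]^n$ with a consistent allocation such that, for every $i$, $D_i\le0$, with equality unless $\alpha_i=A$.

We count equilibria by their multiplier profiles. An equilibrium has *type* $F$ if every tied good has exactly two highest bidders and these pairs, one edge per good, form the forest $F$ on $\{1,\dots,n\}$. The *spread* of a set of equilibria is the largest difference in one bidder's acquired value $\sum_jx_{ij}v_{ij}$ between two of them.

**The fluid market.** Let $d_i(z)=\mathbb E[(p-\gamma v_i)\mathbf 1\{i\text{ wins}\}]-\beta$ for a single random good. A *fluid equilibrium* satisfies Definition 1 with $d$ in place of $D$. Fix one, $z^*$, with all multipliers below the cap. Then $\alpha_i^*>\gamma$, since under ROI-constraints $\alpha_i=1$ gives $d_i<0$.

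For a pair $e=\{i<k\}$, let $a_e=\mathbf e_i-\mathbf e_k$ and $t_e(v)=\log(v_k/v_i)$. Thus $i$ outbids $k$ exactly when $a_e\cdot z>t_e(v)$. The density, with respect to $t_e$, of goods tied between $i$ and $k$ is the measure

$$\sigma_e^z=f(v)\,v_k\,dv_{-k},\qquad v_k=\alpha_iv_i/\alpha_k,$$

restricted to those $v\in[0,1]^n$ for which $i$ and $k$ outbid everyone else. By dominated convergence it is continuous in $z$. Let $\nu_e$ be the image of $\sigma_e^{z^*}$ under the price, and put

$$\lambda_e=\int p\,d\nu_e,\qquad C_{ik}=\mathbb E[p\,\mathbf 1\{i\text{ first},\ k\text{ second at }z^*\}],$$

$$\Gamma=\operatorname{diag}(1-\gamma/\alpha_i^*),\qquad W=\Gamma^{-1}C,\qquad J=W+\sum_e\lambda_ea_ea_e^\top .$$

All $\lambda_e$ and all off-diagonal entries of $W$ are positive, while $W_{ii}=0$.

A tied good adds $(1-\gamma/\alpha_i)p$ to the deficit of a bidder $i$ who takes it. The three highest log-bids lie within $\varepsilon$ of each other with probability $O(\varepsilon^2)$. Hence $d$ is continuously differentiable and $d'(z^*)=\Gamma J$. We call $z^*$ *regular* if its multipliers are below the cap and $\det J\ne0$.

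## 3 Number of Equilibria in Thick Markets

### 3.1 Correlated Values

For a forest $F$, let the columns of $Q_F$ be the indicator vectors of its components, isolated vertices included. Define

$$W_F=Q_F^\top WQ_F,\qquad c_F=\frac{|\det W_F|\prod_{e\in F}\lambda_e}{|\det J|}.$$

**Theorem 1.** *Let $z^*$ be a regular fluid equilibrium and $\Omega$ a sufficiently small closed ball around it. Let $X_m$ record the number of equilibria in $\Omega$, the number of each type, and their spread. As $m\to\infty$, $X_m$ converges in distribution to some $X=(\mathcal N,(\mathcal N_F)_F,\Delta)$ with*

$$1\le\mathcal N=\sum_F\mathcal N_F<\infty,\qquad \mathbb E\,\mathcal N_F=c_F .$$

*Almost surely $\Delta$ is finite, and it is positive exactly when $\mathcal N>1$. If $z^*$ is the only fluid equilibrium, then all equilibria lie in $\Omega$ with probability tending to one.*

The proof is in Appendix A, which also describes the whole law of $X$. The means refer to the limit, since a finite market can have infinitely many equilibria with small probability.

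**Lemma 1.** *Let $B_F$ have columns $a_e$, $e\in F$. Then $|\det[WQ_F,\,B_F]|=|\det W_F|$. Moreover,*

$$\det J=\sum_F\det W_F\prod_{e\in F}\lambda_e .$$

*Proof.* Root each component. Let $P=[Q_F,S]$, where the column of $S$ for $e$ is the indicator of the subtree below $e$, signed so that $B_F^\top S=I$. Then $\det P=\pm1$ and $B_F^\top Q_F=0$. So $P^\top[WQ_F,B_F]$ is block triangular with diagonal blocks $W_F$ and $I$.

Next, $\det J$ is affine in each $\lambda_e$. An edge set containing a cycle has linearly dependent vectors $a_e$, so its monomial has coefficient zero. For a forest $F$, set the other $\lambda_e$ to zero. Then $P^\top JP=P^\top WP+\operatorname{diag}(0,(\lambda_e)_{e\in F})$, and the coefficient of $\prod_{e\in F}\lambda_e$ is $\det W_F$. ∎

**Corollary 1.** *At every regular fluid equilibrium, $\Pr[\mathcal N>1]>0$.*

*Proof.* For a spanning tree, $\det W_F=\sum_{i,k}W_{ik}>0$. If $F$ isolates bidder 1 and connects the others, then $W_{11}=0$ gives

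$$\det W_F=-\Big(\sum_kW_{1k}\Big)\Big(\sum_kW_{k1}\Big)<0 .$$

The expansion in Lemma 1 therefore has terms of both signs, so $\mathbb E\,\mathcal N=\sum_Fc_F>1$. ∎

The negative term comes from $W_{11}=0$, that is, from IC.

Theorem 1 also gives a rate for the contraction of gaps seen by Li and Tang. Each bidder acquires value of order $m$, while the spread stays bounded in probability. Relative gaps among the equilibria in $\Omega$ are thus $O(1/m)$ in probability. By Corollary 1, this order is attained with probability bounded away from zero.

### 3.2 Independent Values

Suppose all values are i.i.d. with a continuous positive density $g$ on $[0,1]$ and distribution function $G$. Let $v_{(1)}$ and $v_{(2)}$ be the two highest values for a good, and put

$$\alpha^*=\frac{\mathbb E v_{(1)}}{\mathbb E v_{(2)}},\qquad \kappa=\frac{n^2(n-1)(1-1/\alpha^*)}{\mathbb E v_{(2)}}\int_0^1t^2g(t)^2G(t)^{n-2}\,dt. \tag{1}$$

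**Theorem 2.** *If $A>\alpha^*$ and $\kappa\neq1$, the symmetric profile $\alpha^*$ is a regular fluid equilibrium, and*

$$\mathbb E\,\mathcal N=\left(\frac{\kappa+1}{|\kappa-1|}\right)^{n-1}.$$

*Forests with $k$ components contribute $\binom{n-1}{k-1}\kappa^{n-k}/|\kappa-1|^{n-1}$ to this mean. For uniform values and $A>n/(n-1)$, there is no other fluid equilibrium and $\kappa=n$.*

*Proof.* At the symmetric profile, expected revenue equals expected welfare, so $d=0$. All $\lambda_e$ equal some $\lambda$, and $W=w(\mathbf 1\mathbf 1^\top-I)$, where

$$\lambda=\alpha^*\!\int_0^1t^2g^2G^{n-2}dt,\qquad w=\frac{\alpha^*\,\mathbb E v_{(2)}}{n(n-1)(1-\gamma/\alpha^*)}. \tag{2}$$

Thus $\kappa=n\lambda/w$ and $\det J=(n-1)w(n\lambda-w)^{n-1}$.

If $F$ has component sizes $s=(s_1,\dots,s_k)$, then $W_F=w(ss^\top-\operatorname{diag}s)$, so $|\det W_F|=(n-1)w^k\prod_ls_l$. Summing $\prod_ls_l$ over these forests counts the rooted forests with $k$ trees, of which there are $\binom{n-1}{k-1}n^{n-k}$. Both formulas follow.

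For uniform values, $\alpha^*=n/(n-1)$ and (1) gives $\kappa=n$. Consider any fluid equilibrium, and a bidder $i$ with the smallest multiplier. Given that $i$ wins with bid $b$, the other bids are independent and uniform on $[0,b]$. Hence

$$d_i=(\alpha_i/\alpha^*-1)\,\mathbb E[v_i\mathbf 1\{i\text{ wins}\}],$$

which forces $\alpha_i=\alpha^*$. Expected revenue is then at least $\alpha^*\mathbb Ev_{(2)}=\mathbb Ev_{(1)}$. Expected welfare is smaller than $\mathbb Ev_{(1)}$ unless all multipliers are equal. Since $\sum_id_i\le0$, they are equal. ∎

For uniform values the mean is $3$ with two bidders and $4$ with three, and it tends to $e^2$.

## 4 Many Bidders

With many bidders, the whole distribution becomes explicit and no longer depends on $g$.

**Theorem 3.** *Fix $A>1$, and let all values be i.i.d. with a continuous positive density on $[0,1]$. For every integer $k\ge0$,*

$$\lim_{n\to\infty}\lim_{m\to\infty}\Pr[\text{the market has exactly }3^k\text{ equilibria}]=\frac{e^{-1}}{k!}.$$

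*The limit is unchanged if we also require that exactly $2^k$ of the equilibria have a spanning tree as their type.*

The proof is in Appendix B. The idea is to start from an equilibrium whose ties form a spanning tree. A few of its tied goods are almost entirely owned by one bidder. Each such good may allow a small group of bidders to shift their multipliers together, either until a new tie appears or to one intermediate position. Different groups barely interact, so $k$ of them produce $3^k$ equilibria. These local moves already account for the entire mean in Theorem 2, which leaves no room for other equilibria.

## 5 ROI-Constraints versus Budgets

Now give every bidder a budget $\beta m$, so that $\gamma=0$. A *pacing equilibrium* [Conitzer et al., 2022] has $\alpha\in[0,1]^n$ and $D_i\le0$, with equality unless $\alpha_i=1$. Appendix A proves Theorem 1 for this model as well.

**Theorem 4.** *Let values be i.i.d. uniform on $[0,1]$, and let $0<\beta<\frac{n-1}{n(n+1)}$. As $m\to\infty$, the number of pacing equilibria converges in distribution to a variable with mean $\left(\frac{n^2+1}{n^2-1}\right)^{n-1}$. The limiting probability of multiplicity is at most $e^{2/(n+1)}-1$.*

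*Proof.* Suppose $\alpha_1>\alpha_2$ at a fluid equilibrium. Then bidder 2 spends exactly $\beta$. Given $\alpha_1v_1\le\alpha_2$, the two bids are exchangeable, so the two bidders spend equally. Given $\alpha_1v_1>\alpha_2$, bidder 2 spends nothing and bidder 1 spends a positive amount. Bidder 1 therefore overspends.

So the only fluid equilibrium is symmetric, with $\alpha^*=\beta n(n+1)/(n-1)<1$. Equation (2) with $\gamma=0$ gives $n\lambda/w=n^2$, and the computation in Theorem 2 yields the mean. Finally, $\Pr[\mathcal N>1]\le\mathbb E\,\mathcal N-1$. ∎

The two models differ by the factor $1-1/\alpha^*=1/n$. Under an ROI-constraint, the value of a marginal good covers nearly all of its price. Absorbing a given change in prices therefore takes $n$ times as large a reallocation. This is consistent with the contrasting experiments of Conitzer et al. and of Li and Tang.

## 6 Conclusion

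Near a regular fluid equilibrium, thickness makes equilibrium selection matter less but does not remove it. With i.i.d. values and many bidders, multiplicity under ROI-constraints is more likely than uniqueness.

Our limits let the number of goods grow first, and our densities are bounded and positive on a cube. Markets in which $m$ is comparable to $n$, and markets with lognormal or sparse values, remain open.

## A Proof of Theorem 1 (Counting Formula)

We first describe how the market looks, at scale $1/m$, from one of its equilibria. We then isolate a source of noise that does not affect ties, and use it to count equilibria. Here $n$ is fixed, and $O_P$ and $o_P$ denote orders in probability.

### A.1 The Planted Model

Fix a forest $F$ with $c_F>0$. For every pair $e$, take an independent Poisson process of goods $(t,p)$ with intensity $dt\,\nu_e(dp)$, $t\in\mathbb R$. For each $e\in F$, add one *planted* good with $t=0$ and an independent price of law $p\,\nu_e(dp)/\lambda_e$.

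Write $a_j=a_e$ for a good $j$ of pair $e$, and let $y_j\in[0,1]$ be the share of the lower-indexed bidder. Shares are consistent with $u\in\mathbb R^n$ if $y_j=1$ when $a_j\cdot u>t_j$, and $y_j=0$ when $a_j\cdot u<t_j$. Let $y_j^0=\mathbf 1\{t_j<0\}$ for Poisson goods. For planted goods, let the $y^0_j$ be independent and uniform on $[0,1]$.

A *solution* is a vector $u$ for which some consistent $y$ satisfies

$$\Psi(u,y):=Wu+\sum_jp_j(y_j-y_j^0)a_j=0. \tag{3}$$

In particular, $u=0$ is a solution. Let $X^F$ record the number $\mathcal N^F$ of solutions, their numbers by type, and their spread

$$\Delta^F=\max_i\ \max_{\text{solutions }u,u'}\ |(W(u-u'))_i|/\alpha_i^* .$$

A *cell* specifies which goods are tied and who wins each remaining good. Almost surely, ties never contain a cycle, since a cycle imposes a linear relation on the $t_j$. A cell with tie forest $F'$ thus has $n$ parameters: one coordinate of $u$ per component and one share per edge. On the cell, $\Psi$ is affine, and by Lemma 1 its determinant is $\pm\det W_{F'}$ times the product of the tied prices.

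**Lemma 2.** *Almost surely there are finitely many solutions, and each lies in the interior of a cell on which $\Psi$ is nonsingular. Moreover, $\Delta^F>0$ exactly when $\mathcal N^F>1$.*

*Proof.* Let $\mathcal Z$ be the union of the images under $\Psi$ of all cell boundaries and all singular cells. It is a null set.

Let $u$ range over vectors constant on the components of $F$, and let the planted shares range over $[0,1]^F$. Almost every such point lies in a cell of type $F$, where $\Psi$ is nonsingular. So $\Psi(u,y)\notin\mathcal Z$ for almost every such point. This event does not depend on $y^0$, and translation by $u$ preserves the law of the goods. By Fubini's theorem, $0=\Psi(0,y^0)\notin\mathcal Z$ almost surely.

The strong law gives $\Psi(u,y)=Ju+o(|u|)$, so the solutions are bounded. Only finitely many cells meet a bounded set, and each contains at most one solution.

Finally, suppose a solution has $Wu=0$. Then $\sum_jp_j(y_j-y_j^0)\,a_j\cdot u=0$. Every term is nonnegative, and the term of a planted good is positive unless $a_j\cdot u=0$. So $u=Q_Fr$ for some $r$ with $W_Fr=0$, and hence $u=0$. Any other solution therefore makes $\Delta^F$ positive. ∎

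We prove Theorem 1 together with the following description of $X$.

**Proposition 1.** *For every nonnegative measurable $\chi$,*

$$\mathbb E\chi(X)=\sum_Fc_F\,\mathbb E\big[\chi(X^F)/\mathcal N^F\big],\qquad \mathbb E[\mathcal N_F\,\chi(X)]=c_F\,\mathbb E\chi(X^F).$$

*Terms with $c_F=0$ are read as zero.*

### A.2 Locating the Equilibria

Take $\Omega$ small enough for the following to hold.

- Its multipliers lie strictly inside the admissible interval. Equilibria in $\Omega$ are then exactly the zeros of $D$.
- For some $c>0$, $|d(z')-d(z)|\ge c|z'-z|$ on $\Omega$.
- For each $i$ there is a box $\mathcal B_i\subset(0,1)^n$ of goods on which, throughout $\Omega$, bidder $i$ is first and bidder $i+1$ (mod $n$) is second, by fixed margins.

For $K>0$, let $\Omega_K=\{z:|z-z^*|\le K/\sqrt m\}$.

Since $f$ is bounded below, for small $\theta>0$ we may generate goods as follows. For each $i$, with probability $\theta$ the good receives label $i$ and is uniform on $\mathcal B_i$. Otherwise it is unlabelled and drawn from the residual density.

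*Reduce* each good with label $i$ by replacing $v_{i+1}$ with the midpoint of its range. Let $\xi_i$ be the sum, over these goods, of the midpoint minus $v_{i+1}$. Reduced goods are i.i.d. and have the same $d$, $C$ and $\sigma_e^z$ on $\Omega$. If $\tilde D$ denotes their deficit, then $D_i=\tilde D_i-\alpha_{i+1}\xi_i$. So the equilibria in $\Omega$ are the solutions of

$$\Phi(z,x)=\xi,\qquad\text{where }\Phi_i=\tilde D_i/\alpha_{i+1}.$$

Given the labels and the reduced goods, the $\xi_i$ are independent sums of centered uniform variables. Let $\varrho$ be their joint density. Let $\mathcal E$ be the event that each label occurs at least $\theta m/2$ times, so that $\Pr[\mathcal E]\to1$.

For sums of i.i.d. uniform variables, the normalized densities converge uniformly to a Gaussian density [Feller, 1971, §XV.5]. Hence $m^{n/2}\varrho(\sqrt m\,\cdot)$ is uniformly bounded on $\mathcal E$, and converges uniformly in probability to a Gaussian density $\varphi$.

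**Lemma 3.** *For each $\varepsilon>0$, $z\in\Omega$ and $R\ge1$, with probability $1-O_\varepsilon(1/R)$ uniformly in $z$ and $m$,*

$$|D(z',x')-D(z,x)-m(d(z')-d(z))|\le\varepsilon\max(R,\,m|z'-z|)$$

*for all $z'\in\Omega$ and all consistent $x,x'$. The same holds for $\tilde D$. For $D$, the set $\Omega$ may be replaced by any compact set.*

*Proof.* Over a ball of radius $r$, a good's contribution to $D$ oscillates by $O(r)$, unless its two highest log-bids are within $O(r)$. That exception has probability $O(r)$, and the oscillation is always bounded. So the oscillation has first and second moments $O(r)$.

For $r=2^lR/m$ with $l\ge0$, cover the ball $|z'-z|\le2r$ by $O_\varepsilon(1)$ balls. Take these so small that the expected total oscillation on each is at most $\varepsilon mr/4$. Apply Chebyshev's inequality to each total oscillation, and to the increment of $D$ from $z$ to each center. The error then exceeds $\varepsilon mr$ with probability $O_\varepsilon(1/(mr))$. Sum over $l$. ∎

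Put $\Lambda=\operatorname{diag}(1/\alpha^*_{i+1})\,\Gamma$. Lemma 3 with $R=\sqrt m$ gives, uniformly on $\Omega_K$,

$$\begin{aligned}D(z,x)&=D(z^*)+m\Gamma J(z-z^*)+o_P(\sqrt m),\\ \Phi(z,x)&=\Phi(z^*)+m\Lambda J(z-z^*)+o_P(\sqrt m).\end{aligned} \tag{4}$$

By the central limit theorem, $D(z^*)=O_P(\sqrt m)$, and $\Phi(z^*)/\sqrt m$ converges in law to some random vector $Z$.

**Lemma 4.** *Let $\mathcal G_K$ be the event that $\mathcal E$ holds, that $\Omega$ contains an equilibrium, and that every equilibrium in $\Omega$ lies in $\Omega_K$ and has a forest type. Then $\lim_K\liminf_m\Pr[\mathcal G_K]=1$. If $z^*$ is the only fluid equilibrium, then with probability tending to one no equilibrium lies outside $\Omega$.*

*Proof.* *Location.* Lemma 3 with $\varepsilon=c/2$ and $R=\sqrt m$ places all zeros of $D$ in $\Omega$ within $O_P(m^{-1/2})$ of $z^*$.

*Existence.* The correspondence $z\mapsto\{z-(m\Gamma J)^{-1}D(z,x):x\text{ consistent}\}$ has a closed graph and nonempty convex values. By (4), it maps $\Omega_K$ into itself with probability close to one when $K$ and $m$ are large. Kakutani's theorem gives a zero of $D$.

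*Types.* Almost surely, two-way ties contain no cycle at any $z$. The expected number of goods having a three-way tie somewhere in $\Omega_K$ is $m\cdot O(K^2/m)$, which is bounded. Each such tie confines $z$ to a hyperplane. By (4), the corresponding values of $\Phi$ lie within $o_P(\sqrt m)$ of an $(n-1)$-dimensional disc of radius $O(\sqrt m)$. They therefore occupy volume $o_P(m^{n/2})$. Since $\varrho=O(m^{-n/2})$ on $\mathcal E$, the vector $\xi$ misses them with probability tending to one.

*Other equilibria.* All equilibria lie in a fixed compact set of profiles $z$; under budgets, $\alpha_i\ge\min(\beta,1)$. On this set, Lemma 3 with $R=m$ shows that $D/m\to d$ uniformly in probability. Under uniform convergence, any limit point of equilibria is a fluid equilibrium. ∎

### A.3 Counting the Equilibria

Fix $\zeta\in\mathbb R^n$ and put $z=z^*+\zeta/\sqrt m$. The *market planted at $z$* consists of $m-|F|$ independent reduced goods and one good for each $e\in F$. The latter is drawn from the probability measure proportional to $p\,\sigma_e^z$, and is split between its two highest bidders by a uniform share. Call the resulting allocation $x$, and set $\xi=\Phi(z,x)$, so that $z$ is an equilibrium. Acquired values do not depend on $\xi$, so $X_m$ is defined for this market.

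**Lemma 5.** *If $c_F>0$, then in the planted market $(X_m,\ \Phi(z,x)/\sqrt m)$ converges in law to $(X^F,\ Z+\Lambda J\zeta)$, with independent components.*

*Proof.* The second component converges by (4).

*Distant solutions.* Any solution $(z',x')$ in $\Omega$ satisfies

$$\tilde D_i(z',x')=(\alpha'_{i+1}/\alpha_{i+1})\,\tilde D_i(z,x).$$

Hence $|\tilde D(z',x')-\tilde D(z,x)|=O_P(\sqrt m)\,|z'-z|$. Planted goods contribute only $O(1)$ to this difference. So Lemma 3 with $\varepsilon=c/2$ excludes $|z'-z|\ge R/m$, with probability $1-O(1/R)-o(1)$.

*Nearby solutions.* Write $z'=z+u/m$ with $|u|\le R$. Choose $R$ so that the planted model almost surely has no solution with $|u|=R$. This excludes only countably many values of $R$.

Call a good *local* if its two highest log-bids at $z$ differ by at most $2R/m$. Other goods keep their winners. With probability tending to one, no local good has a third log-bid within $4R/m$ of the highest. Mark a local good of pair $e$ by $t=m(t_e(v)-a_e\cdot z)$ and by its price. By the continuity of $\sigma_e^z$ and the Poisson limit theorem, the marked goods converge in law to the goods of the planted model with $|t|\le2R$.

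Consider the total payments for nonlocal goods, as a function of $u$. Its derivative is $C+o_P(1)$, uniformly on $|u|\le R$. This follows from the law of large numbers at $z$, because only $O_P(1)$ goods can change their runner-up. A local good changes its owner's deficit by $(\Gamma_{ii}+o(1))p$ per unit of share. After multiplying by $\Gamma^{-1}$, the equilibrium equation therefore becomes

$$\Psi(u,y)+r_m(u,y)=0,$$

where $\Psi$ is built from the marked goods, and $r_m$ is $o_P(1)$ in both supremum norm and Lipschitz constant.

Use a Skorokhod coupling and examine the finitely many cells. If a closed cell contains no solution of the limit equation, then by compactness it contains none for large $m$. Otherwise, by Lemma 2, its solution is interior and nonsingular. The contraction principle then gives exactly one solution in that cell for large $m$, and this solution converges. Bidder $i$'s acquired value there differs from its value at $z$ by $-(Wu)_i/\alpha_i^*+o(1)$. Letting $R\to\infty$ proves that $X_m$ converges to $X^F$.

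*Independence.* Deleting the local goods changes $\Phi(z,x)$ by $O_P(1)$. Given those goods, the others are i.i.d. from a law that does not depend on them, and their number is $m-O_P(1)$. So the limit law of their normalized sum does not depend on the local goods. ∎

Let $\mathcal N^K_{m,F}$ be the number of equilibria of type $F$ in $\Omega_K$.

**Lemma 6.** *There are constants $\pi_K\uparrow1$ such that, for bounded continuous $\chi$,*

$$\lim_m\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal N^K_{m,F}\,\chi(X_m)\big]=\pi_K\,c_F\,\mathbb E\chi(X^F).$$

*Proof.* Condition on the labels and the reduced goods, and assign distinct goods to the edges of $F$. Requiring these goods to be tied confines $z$ to an affine subspace, parametrized by one root coordinate per component. Together with the $|F|$ shares, this gives $n$ parameters.

Restrict to parameters at which these are exactly the ties. There $\Phi$ is locally Lipschitz. Each equilibrium of type $F$ arises from exactly one assignment and one parameter value, since the $a_e$ are linearly independent. By the area formula, the conditional expectation is

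$$\sum_{\text{assignments}}\int\mathbf 1_{\mathcal E}\,\chi(X_m)\,\varrho(\Phi)\,|\det\Phi'|,$$

where the integral is over the parameters and $X_m$ is evaluated with $\xi=\Phi$.

Now take expectations. There are $(1+o(1))m^{|F|}$ assignments. Change variables from the root coordinates and the numbers $t_e(v)$ of the assigned goods to $z$. This change has Jacobian one, and leaves those goods with measure $\prod_{e\in F}\sigma_e^z$.

The share columns of $\Phi'$ are $p_e(\Lambda a_e+o(1))$. The root columns are $m(\Lambda WQ_F+o_P(1))$, and they are $O(m)$ deterministically. So by Lemma 1, the ratio

$$\frac{|\det\Phi'|}{m^{n-|F|}\prod_{e\in F}p_e}$$

is bounded and tends in probability to $|\det\Lambda\,\det W_F|$. The factors $p_e$ turn the measure of the assigned goods into the planted law, with total mass tending to $\prod_{e\in F}\lambda_e$.

Substitute $z=z^*+\zeta/\sqrt m$. The powers of $m$ combine with $\varrho$ to give the bounded function $m^{n/2}\varrho$. By Lemma 5 and dominated convergence, the limit is

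$$|\det\Lambda\,\det W_F|\prod_{e\in F}\lambda_e\cdot\mathbb E\chi(X^F)\cdot\int_{|\zeta|\le K}\mathbb E\,\varphi(Z+\Lambda J\zeta)\,d\zeta .$$

If $c_F=0$, the limit is zero without any use of Lemma 5. As $K\to\infty$, the last integral increases to $1/|\det\Lambda J|$. ∎

*Proof of Theorem 1 and Proposition 1.* Let $\mathcal N_m$ count the equilibria in $\Omega$. Lemma 6 with $\chi=1$ shows that, for large $m$, $\mathcal N_m$ is almost surely finite on $\mathcal G_K$. Thus $\sum_F\mathcal N^K_{m,F}/\mathcal N_m$ equals one on $\mathcal G_K$. It is always at most one, where we read it as zero if $\mathcal N_m\in\{0,\infty\}$.

Apply Lemma 6 to $\chi/\mathcal N$, sum over $F$, and let $K\to\infty$ using Lemma 4. This gives

$$\lim_m\mathbb E\chi(X_m)=\sum_Fc_F\,\mathbb E[\chi(X^F)/\mathcal N^F].$$

Taking $\chi=1$ shows that the right side defines a probability law. This proves convergence and the first identity.

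For the second identity, apply Lemmas 4 and 6 to functions $\chi$ that vanish for large $\mathcal N$, so that $\mathcal N_F\chi$ is bounded. The identity extends to all nonnegative $\chi$ by a monotone class argument. In particular, $\mathbb E\,\mathcal N_F=c_F$. The remaining assertions follow from Lemmas 2 and 4. ∎

## B Proof of Theorem 3 (Many Bidders)

Constants now depend only on $g$, and asymptotics are as $n\to\infty$.

**Lemma 7.** *We have $\kappa/n\to1$. For large $n$, the symmetric profile is the only fluid equilibrium.*

*Proof.* First,

$$\mathbb E[v_{(1)}-v_{(2)}]=\int_0^1nG^{n-1}(1-G)\,dt\sim\frac1{n\,g(1)},\qquad (n-1)\int_0^1t^2g^2G^{n-2}dt\to g(1).$$

So $\alpha^*\to1$, and (1) gives $\kappa/n\to1$.

Consider a fluid equilibrium, and let $Y_i=\max_{k\ne i}\alpha_kv_k$. Then $d_i$ is a loss minus a gain:

$$d_i=\mathbb E[(Y_i-v_i)\mathbf 1\{v_i<Y_i<\alpha_iv_i\}]-\mathbb E(v_i-Y_i)_+ .$$

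*Upper bound on the multipliers.* With $\rho=\min g/\max g$ and $y\in[0,1]$,

$$\Pr[Y_i\le y\mid Y_i\le1]=\prod_{k\neq i}\frac{G(y/\alpha_k)}{G(1/\alpha_k)}\le(1-\rho(1-y))^{n-1}.$$

Hence the gain is $O(n^{-2})\Pr[Y_i\le1]$. The loss is at least a constant times $(1-1/\alpha_i)^2\Pr[Y_i\le1]$. Since $d_i\le0$, we get $\alpha_i\le1+c_1/n<A$, and so $d_i=0$.

*Lower bound.* It follows that $\Pr[Y_i\le1-1/n]$ is bounded below. So the gain is at least a constant times $n^{-2}$, while the loss is $O((\alpha_i-1)^2)$. Thus $\alpha_i\ge1+c_0/n$ for some $c_0>0$.

*Comparison.* Let $Y=\max_{k\ge3}\alpha_kv_k$. Put $s(a,y)=\int_{y/a}^1(y-t)g(t)\,dt$ for $y\le a$, and $s(a,y)=0$ otherwise. Let $\delta(a,b)=\mathbb E\,s(a,\max(Y,bv))$, where $v$ has density $g$ and is independent of $Y$. Then $d_1=\delta(\alpha_1,\alpha_2)$ and $d_2=\delta(\alpha_2,\alpha_1)$.

Take $a,b\in[1+c_0/n,\,1+c_1/n]$. For $y<a$,

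$$\partial_as=\frac{y}{a^2}\Big(y-\frac ya\Big)g(y/a),\qquad \partial_ys=1-G(y/a)-\frac1a\Big(y-\frac ya\Big)g(y/a).$$

Since $\max(Y,bv)\in[1/2,1]$ with probability bounded below, $\partial_a\delta\ge c_2/n$ for some $c_2>0$. Also $\Pr[Y<bt]=O(e^{-c_3n(1-t)})$ for some $c_3>0$. Therefore

$$|\partial_b\delta|=O\Big(\int_0^1(1-t+1/n)\,e^{-c_3n(1-t)}dt\Big)=O(n^{-2}).$$

For large $n$, $\alpha_1>\alpha_2$ would thus imply $d_1>d_2$. So all multipliers are equal, and $\sum_id_i=0$ identifies them as $\alpha^*$. ∎

By Theorem 1, it remains to find the limit law of $\mathcal N$. Let $\mathcal M$ count the equilibria, or solutions, whose type is a spanning tree.

Rescale $u$ and $t$ so that the Poisson goods of each pair have rate one. Their price is at most $\alpha^*$ and tends to one in probability. Hence, after rescaling, $\lambda\to1$ and $w=n\lambda/\kappa\to1$.

Summing the coordinates of (3) gives $\sum_iu_i=0$. So (3) is equivalent to

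$$\sum_iu_i=0,\qquad\sum_jp_j(y_j-y_j^0)a_j=wu. \tag{5}$$

In words, each bidder $i$ must make a net gain of goods whose total price is $wu_i$.

**Lemma 8.** *If $\kappa>1$, then $\mathcal M\ge1$ almost surely.*

*Proof.* By Proposition 1, it suffices to prove this in every planted model. On the hyperplane $\sum_iu_i=0$, consider

$$\sum_jp_j\int_0^{a_j\cdot u}\big(\mathbf 1\{s>t_j\}-y_j^0\big)\,ds-\frac w2|u|^2 .$$

The first term is convex and piecewise affine, and equals $(n\lambda/2+o(1))|u|^2$ as $|u|\to\infty$. Since $n\lambda>w$, the function has a minimizer $u$. There $wu$ is a subgradient of the first term, which is exactly (5).

Suppose the ties at $u$ did not connect all bidders. Then the first term would be locally affine along some line through $u$ in the hyperplane. The function would be strictly concave along that line, contradicting minimality. ∎

Let $\Pr^\circ$ and $\mathbb E^\circ$ refer to the planted model whose forest is a uniformly random spanning tree $T$.

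**Lemma 9.** *Under $\Pr^\circ$ there are random variables $U_n$, converging in law to $\mathrm{Poisson}(2)$, such that $\mathcal M\ge2^{U_n}$ and $\mathcal N\ge3^{U_n}$.*

*Proof.* Root $T$ at bidder 1. Let $S_e$ be the set of bidders below edge $e$, and let $s_e=|S_e|$. The height $H$ of $T$ is $O_P(\sqrt n)$ [Rényi and Szekeres, 1967], and $\sum_es_e\le nH$.

**Candidates.** The *slack* of the planted good on $e$ is $\eta_e=p_e\min(y_e^0,1-y_e^0)$. Slacks are i.i.d. and independent of $T$, with

$$\Pr[\eta_e\le r]=\frac1\lambda\int\min(p,2r)\,d\nu_e(p).$$

This is at most $3r$ for large $n$, and equals $(2+o(1))r$ when $r=O(1/n)$.

Fix $L>0$, and call $e$ a *candidate* if $\eta_e<L/n$. The number of candidates converges to $\mathrm{Poisson}(2L)$. Their values $n\eta_e$ are asymptotically independent and uniform on $[0,L]$.

Given their number, the candidates are uniformly chosen edges of $T$. Since $\sum_es_e\le nH$, their subtrees have size $O_P(\sqrt n)$, and are pairwise disjoint with probability tending to one. Call the complement of these subtrees the *core*.

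**Active edges.** For a candidate $e$, let $\epsilon_e=+1$ if $S_e$ holds the larger share of the planted good, and $\epsilon_e=-1$ otherwise. Moving $S_e$ relative to the core in direction $\epsilon_e$ breaks the tie. It changes the holdings of $S_e$, measured by price, by $\epsilon_e\eta_e$.

Let $\tau_e$ be the displacement in that direction at which a Poisson good between $S_e$ and the core first becomes tied. Given the tree and the planted goods, the $\tau_e$ are independent exponentials with rates $s_e|\text{core}|$. So the variables $ns_e\tau_e$ converge to independent standard exponentials.

Call $e$ *active* if $\eta_e<ws_e\tau_e$. The number of active edges converges to $\mathrm{Poisson}(2(1-e^{-L}))$.

**Three positions for each active edge.** For displacements $b_e\in[0,\tau_e]$, set

$$u=\sum_e\epsilon_eb_e\mathbf 1_{S_e}-\mu\mathbf 1,\qquad\mu=\frac1n\sum_e\epsilon_es_eb_e=O_P(n^{-2}),$$

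where the sums run over candidates. Then $\sum_iu_i=0$. By (5), the holdings of $S_e$ must change in direction $\epsilon_e$ by

$$w(s_eb_e-\epsilon_es_e\mu)=ws_eb_e+o_P(1/n). \tag{6}$$

Give every inactive candidate the first option below, and every active candidate any of the three.

1. Take $b_e=0$. The planted good stays tied and absorbs (6), which is $o_P(1/n)$.
2. Choose $b_e$ so that (6) equals $\eta_e$. No good between $S_e$ and the core is then tied.
3. Take $b_e=\tau_e$. The newly tied good absorbs the remainder $ws_e\tau_e-\eta_e+o_P(1/n)$.

The equations from option 2 form a linear system in the numbers $s_eb_e$, with matrix $w(I+o_P(1))$. They therefore have a solution with $ws_eb_e=\eta_e+o_P(1/n)$.

The limit laws of $n\eta_e$ and $n(ws_e\tau_e-\eta_e)$ have no atom at zero, and the prices of the newly tied goods tend to one. So with probability tending to one, all these shares are feasible and $0<b_e<\tau_e$ in option 2.

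No other Poisson good changes hands, with probability tending to one. Indeed, only goods between two candidate subtrees could do so. Their conditional expected number is at most

$$2s_es_{e'}(\tau_e+\tau_{e'})=O_P\big((s_e+s_{e'})/n\big)=o_P(1).$$

**The remaining tree edges.** The totals in (5) now balance on every candidate subtree, and hence on the core. Each of these sets is a tree of tied planted goods. So there is a unique system of transfers along its edges that satisfies (5). We must check that no transfer exceeds the slack of its edge.

We have $\sum_i|u_i|=O_P(1/n)$, and the transfers made so far are $O_P(1/n)$. So every transfer is $O_P(1/n)$. Only $O_P(\sqrt n)$ edges lie inside a candidate subtree, or above an endpoint of a candidate or of a newly tied good. Any other edge $e'$ carries exactly $w|\mu|s_{e'}$. The sum of the absolute transfers, over all noncandidate edges and all choices of options, is therefore

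$$O_P(\sqrt n/n)+O_P(n^{-2})\,nH=O_P(n^{-1/2}).$$

Given the set of candidates, these transfers are independent of the noncandidate slacks. Each such slack is at most $r$ with conditional probability at most $3r$. By a union bound, all transfers are feasible with probability tending to one.

**Conclusion.** Different choices of options give different solutions. Choices that avoid option 2 have a spanning tree as their type. Let $U_n$ be the number of active edges when the construction succeeds, and zero otherwise. Letting $L\to\infty$ sufficiently slowly with $n$ completes the proof. ∎

*Proof of Theorem 3.* By Theorem 2 and Lemma 7,

$$\mathbb E\,\mathcal M=\Big(\frac\kappa{\kappa-1}\Big)^{n-1}\to e,\qquad\mathbb E\,\mathcal N\to e^2 .$$

All spanning trees have the same $c_F$. So Proposition 1 and Lemma 8 give, for nonnegative $\chi$,

$$\mathbb E\,\chi(\mathcal M,\mathcal N)=\mathbb E\,\mathcal M\cdot\mathbb E^\circ[\chi(\mathcal M,\mathcal N)/\mathcal M]. \tag{7}$$

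Taking $\chi=1$ yields $\mathbb E^\circ[1/\mathcal M]\to e^{-1}$. Also $\mathbb E^\circ2^{-U_n}\to e^{-1}$. Since $\mathcal M\ge2^{U_n}$ and $U_n$ is tight, it follows that $\Pr^\circ[\mathcal M=2^{U_n}]\to1$.

Taking $\chi=\mathcal N$ yields $\mathbb E^\circ[\mathcal N/\mathcal M]\to e$. For each fixed $k$, Lemma 9 gives

$$\mathbb E^\circ[\mathcal N/\mathcal M]\ \ge\ \mathbb E^\circ\big[(3/2)^{U_n}\mathbf 1\{\mathcal M=2^{U_n}\}\big]+2^{-k}\Pr{}^\circ\big[\mathcal M=2^{U_n},\ U_n\le k,\ \mathcal N>3^{U_n}\big].$$

By Fatou's lemma, the first term on the right has lower limit at least $e^{2(3/2-1)}=e$. So the second term tends to zero, and $\Pr^\circ[\mathcal N=3^{U_n}]\to1$.

Finally, (7) gives

$$\Pr[\mathcal M=2^k,\ \mathcal N=3^k]\ \to\ e\cdot2^{-k}\cdot e^{-2}\frac{2^k}{k!}=\frac{e^{-1}}{k!}.$$

These limits sum to one, so they are also the limits of $\Pr[\mathcal N=3^k]$. Theorem 1 and Lemma 7 transfer the conclusion to the full market. ∎
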